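# How Many Step Sizes Can Adaptive Extragradient Afford? A Sharp Block Threshold under the Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and O'Neill (2025) showed that extragradient with AdaGrad-Norm step sizes needs no bound on the domain or on the operator. We determine how far this extends toward per-player and per-coordinate adaptivity. Split the variables into $m$ blocks, and let the extrapolation and update steps of each block decay as the powers $q$ and $p$ of its own accumulated squared operator values, where $0<q\le p\le 1/2$. With exact evaluations, the method converges on all Lipschitz problems satisfying the Minty condition if and only if $mp+q\le1$. For $mp+q<1$, the worst-case sum of squared residuals from initial distance $R$ is $R^{2/(1-mp-q)+o(1)}$. If $q<p$, the same threshold holds for the stochastic method under unbiased noise that is almost surely bounded by a multiple of the operator norm. Thus AdaEG-D tolerates three blocks but not four, and AdaEG-S tolerates one but not two. The latter failure already occurs on the game $\min_{x_1}\max_{x_2}Lx_1x_2$, for small $L$, a suitable two-point oracle and an annulus of starting points. There, with high probability, the merit function of the average iterate exceeds $N^{1/2-\delta}$ infinitely often, while shared step sizes give $\mathcal O(1/N)$.

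## 1 INTRODUCTION

Convex minimization, saddle point problems and equilibrium computation in games all lead to the task of finding $x^*\in\mathbb R^d$ with

$$F(x^*)=0. \tag{1}$$

We assume that the solution set $S^*$ is nonempty. For a game $\min_{x_1}\max_{x_2}\mathcal L(x_1,x_2)$, the operator is $F=(\nabla_1\mathcal L,-\nabla_2\mathcal L)$.

Analyses of adaptive methods for (1) commonly assume that the domain, the iterates or the operator are bounded. Luo and O'Neill (2025) removed these assumptions for two extragradient methods, AdaEG-D and AdaEG-S. Both attain $\mathcal O(1/N)$ rates, the first with exact evaluations and the second under a strong growth condition on the noise.

In both methods all coordinates share the same step sizes. In practice each player, layer or coordinate usually keeps its own. This paper asks whether the guarantees survive that change. They do so up to an exact number of blocks, which is determined by the exponents in the step sizes. With one more block, the iterates can escape to infinity.

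### 1.1 Preliminaries

We use the operator conditions of Luo and O'Neill (2025).

**Assumption 1.1.**

(a) *Minty condition:* $\langle F(x),x-x^*\rangle\ge0$ for all $x\in\mathbb R^d$ and $x^*\in S^*$.

(b) *Lipschitz continuity:* $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^d$.

Every monotone operator satisfies (a).

**Measures of accuracy.** The first measure is the residual $\|F(x)\|$. For monotone operators we also use the restricted merit function of Nesterov (2007),

$$\mathrm{Err}_D(y)=\sup_{\|w-x^0\|\le D}\langle F(w),y-w\rangle ,$$

evaluated at the average $y^N=\frac1N\sum_{k<N}\bar x^k$ of the extrapolated points.

**Notation.** The coordinates are split into $m$ nonempty blocks, $x=(x_1,\dots,x_m)$. Norms are Euclidean, and $\Delta a_k=a_{k+1}-a_k$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

### 1.2 Related work and contributions

**Adaptive methods.** AdaGrad is due to Duchi et al. (2011) and McMahan and Streeter (2010). For deterministic convex minimization with a Lipschitz gradient, its coordinatewise form converges on $\mathbb R^d$ in every dimension (Traoré and Pauwels, 2021; Liu et al., 2023). The number of step sizes is therefore no obstacle in that setting.

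**Adaptive extragradient methods.** Extragradient goes back to Korpelevich (1976), and Hsieh et al. (2020) separated its two step sizes to control noise. Existing results with several adaptive step sizes need an additional safeguard.

- Liu et al. (2020) analyze coordinatewise Optimistic AdaGrad under the Minty condition, assuming bounded iterates and a bounded oracle.
- Ene and Nguyen (2022) treat coordinatewise steps on bounded domains. Their method for unbounded domains uses a scalar step and a pull toward the initial point.
- Hsieh et al. (2022) allow each player its own adaptive steps, using dual averaging and bounded feedback. Their analysis without dual averaging needs a common step size, because they cannot control the term created by the changing metric.

We show that, for extragradient, this term can cause divergence.

**Negative results.** Orabona and Pál (2018) show that adaptive mirror descent can have linear regret on unbounded domains against adversarial losses. Besançon and Le (2026) construct a convex $(L_0,L_1)$-smooth function on which diagonal AdaGrad diverges when its step is not small. Yang et al. (2022) show that adaptive descent-ascent can fail on a nonconvex quadratic game, which violates the Minty condition. Yoon and Loizou (2026) give counterexamples for stochastic extragradient with predetermined scalar steps. In contrast, our examples use fixed, globally Lipschitz Minty operators, the adaptive steps are far below $1/L$ from the start, and sharing the steps restores the convergence of AdaEG-D and AdaEG-S.

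**Contributions.** Let $s=mp+q$.

1. With exact evaluations, convergence under Assumption 1.1 holds exactly when $s\le1$. For $s<1$ we also find the optimal power of the initial distance in the $\mathcal O(1/N)$ residual bound (Theorems 2.2 and 2.3).
2. For $q<p$, the same threshold governs almost sure convergence under bounded relative noise. No bound on the iterates or the operator is assumed (Theorem 3.1).
3. For two blocks, divergence in the whole range $2p+q>1$ occurs on planar bilinear games with such noise. For the exponents of AdaEG-S, even the average iterate can diverge, at nearly the greatest possible speed (Theorem 3.2).

To our knowledge, the threshold and both examples are new. Two tools are standard. Dividing by the accumulated distortion of the metric is the variable metric Fejér technique (Combettes and Vũ, 2013), which Traoré and Pauwels (2021) applied to AdaGrad. Summing over the revolutions of a fast rotation is the method of averaging (Sanders et al., 2007). We prove the estimates we need directly.

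**Outline.** Section 2 treats exact evaluations and Section 3 treats noise. Section 4 evaluates the results on concrete instances, and Section 5 lists their limits. The theorems are proved in Appendices A–C.

## 2 DETERMINISTIC ALGORITHM

Fix $0<q\le p\le1/2$, $\eta>0$, $v_0>0$ and $\tau\in\{0,1\}$. Let $g^k$ and $\bar g^k$ be the oracle outputs at $x^k$ and $\bar x^k$. In this section they equal $F(x^k)$ and $F(\bar x^k)$.

**Algorithm 1 (Block adaptive extragradient).** Set $u_i^0=v_i^0=v_0$. For $k\ge0$, perform each line for all blocks $i$:

$$\begin{aligned}
u_i^{k+1}&=u_i^k+\|g_i^k\|^2, & \alpha_i^k&=\eta\,(u_i^{k+1})^{-q}, & \bar x_i^k&=x_i^k-\alpha_i^kg_i^k,\\
v_i^{k+1}&=v_i^k+\|g_i^k\|^2+\tau\|\bar g_i^k\|^2, & \gamma_i^k&=\eta\,(v_i^{k+1})^{-p}, & x_i^{k+1}&=x_i^k-\gamma_i^k\bar g_i^k.
\end{aligned}$$

For $m=1$, the choice $(p,q,\tau)=(\frac14,\frac14,0)$ is AdaEG-D and $(\frac12,\frac14,1)$ is AdaEG-S. Define

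$$b_i^k=(v_i^k)^p,\qquad V_k=\sum_iv_i^k,\qquad P_k=\prod_ib_i^k,\qquad E_k(w)=\sum_ib_i^k\|x_i^k-w_i\|^2 .$$

We call $E_k(w)$ the energy. Note that $P_k\le V_k^{mp}$.

**Lemma 2.1 (Energy identity).** *For any oracle outputs and any $w$,*

$$\Delta E_k(w)=\underbrace{\sum_i\Delta b_i^k\,\|x_i^k-w_i\|^2}_{\Pi_k}\ \underbrace{-\,2\eta\langle\bar g^k,x^k-w\rangle+\eta\sum_i\gamma_i^k\|\bar g_i^k\|^2}_{\mathcal R_k}. \tag{2}$$

*Moreover, $Z_k=E_k(w)/P_k$ satisfies $\Delta Z_k\le\mathcal R_k/P_{k+1}$.*

*Proof.* Expand $b_i^{k+1}\|x_i^k-\gamma_i^k\bar g_i^k-w_i\|^2$ and use $b_i^{k+1}\gamma_i^k=\eta$. The second claim follows from $b_i^{k+1}/b_i^k\le P_{k+1}/P_k$. □

**Origin of the threshold.** The following heuristic guides the proofs. Suppose that the accumulators stay comparable, and that each $v_i$ grows only while block $i$ holds nearly all the energy. Then $\Pi_k$ multiplies the energy by the growth factor of every $b_i$ in turn, so the energy grows like $V^{mp}$. Extrapolation removes about $V^{-q}\Delta V$ per step, or $V^{1-q}$ in total. The first effect wins when $mp+q>1$.

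To state the results, take $\tau=0$, fix $L>0$, and let

$$\mathcal S(R)=\sup\sum_{k=0}^\infty\|F(x^k)\|^2 .$$

The supremum is over all dimensions, all partitions into $m$ blocks, all operators satisfying Assumption 1.1, and all $x^0$ within distance $R$ of $S^*$. Thus $\mathcal S(R)$ is the best constant $K$ for which $\frac1N\sum_{k<N}\|F(x^k)\|^2\le K/N$ always holds.

**Theorem 2.2 (Convergence).** *Let Assumption 1.1 hold, and let $\tau=0$ and $s=mp+q\le1$. With exact evaluations, $x^k$ converges to a point of $S^*$. There is a constant $C=C(m,p,q,\eta,v_0,L)$ such that*

$$\mathcal S(R)\le C(1+R)^{2/(1-s)}\quad\text{if }s<1,\qquad\mathcal S(R)\le e^{C(1+R)^4}\quad\text{if }s=1 .$$

**Theorem 2.3 (Lower bounds).** *Fix any $\eta,v_0,L>0$, and use exact evaluations.*

*(i) If $\tau=0$ and $s\le1$, then for every $\delta>0$ there is $c>0$ such that $\mathcal S(R)\ge cR^{2/(1-s+\delta)}$ for all large $R$.*

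*(ii) If $s>1$ and $\tau\in\{0,1\}$, there is a bounded operator with a unique root that satisfies Assumption 1.1, in dimension at most $2m+2$, with the following property. For a partition into $m$ blocks and all $x^0$ in a nonempty open set,*

$$\|x^k\|\to\infty\qquad\text{and}\qquad\inf_k\|F(x^k)\|>0 .$$

**Remark 2.1.** For the exponents of AdaEG-D, the two theorems give:

| Blocks | 1 | 2 | 3 | 4 or more |
|---|---|---|---|---|
| $\mathcal S(R)$ as $R\to\infty$ | $R^{4+o(1)}$ | $R^{8+o(1)}$ | finite, superpolynomial | infinite |

In particular, the fourth power of the initial distance in the explicit bound of Luo and O'Neill (2025, Theorem B.3) cannot be lowered.

## 3 STOCHASTIC ALGORITHM

We now take $\tau=1$, as in AdaEG-S. Let $\mathcal F_k\subset\bar{\mathcal F}_k$ be the histories just before the oracle calls at $x^k$ and $\bar x^k$.

**Assumption 3.1 (Bounded relative noise).** The oracle is unbiased: $\mathbb E[g^k\mid\mathcal F_k]=F(x^k)$ and $\mathbb E[\bar g^k\mid\bar{\mathcal F}_k]=F(\bar x^k)$. For some $\sigma\ge0$, almost surely,

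$$\|g^k-F(x^k)\|\le\sigma\|F(x^k)\|,\qquad\|\bar g^k-F(\bar x^k)\|\le\sigma\|F(\bar x^k)\| .$$

This is the almost sure form of the strong growth condition. It allows any value of $\sigma$, and the noise in one block may be as large as $\sigma$ times the norm of the whole operator.

**Theorem 3.1 (Convergence).** *Let Assumptions 1.1 and 3.1 hold, and let $\tau=1$, $q<p$ and $mp+q\le1$. Almost surely, $\sum_k\|F(x^k)\|^2<\infty$ and $x^k$ converges to a point of $S^*$. If $F$ is monotone, then also $\sup_NN\,\mathrm{Err}_D(y^N)<\infty$ almost surely, for every $D$.*

Exact evaluations satisfy Assumption 3.1, so Theorem 2.3(ii) shows that $mp+q\le1$ is necessary. With two blocks, noise produces a much simpler counterexample.

**A bilinear example.** Let $d=m=2$, so that each coordinate has its own steps. For an integer $n\ge1$ and $\sigma>0$, set

$$F(x)=L(x_2,-x_1),\qquad G(x)=\sigma L\,\|x\|^{1-n}\big((x_1)^n,(x_2)^n\big),\qquad G(0)=0. \tag{3}$$

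Each call at $x$ returns $F(x)+\xi G(x)$, with a fresh uniform sign $\xi$.

The operator $F$ comes from the game $Lx_1x_2$. It is monotone and obeys the error bound $\|F(x)\|=L\|x-x^*\|$. Both sample operators are Lipschitz. Since $\|G\|\le\sigma\|F\|$, the oracle satisfies Assumption 3.1, and hence also the strong growth and scaled sub-Weibull conditions of Luo and O'Neill (2025).

The noise is largest in whichever coordinate holds the energy. With $J_n=\frac1{2\pi}\int_0^{2\pi}\cos^{2n}\phi\,d\phi=4^{-n}\binom{2n}n$, its effect is measured by

$$\kappa=2p\,\frac{1/8+\sigma^2J_{n+1}}{1/2+\sigma^2J_n},\qquad\rho=\frac{\kappa-p}{2(1+p-\kappa)},\qquad\rho'=\frac{3\kappa-p-2}{2(1+p-\kappa)}. \tag{4}$$

We have $\kappa<2p$. Because $J_{n+1}/J_n=(2n+1)/(2n+2)$, large $n$ and $\sigma$ bring $\kappa$ arbitrarily close to $2p$.

**Theorem 3.2 (Divergence on a bilinear game).** *Let $\tau=1$ and $2p+q>1$, and choose $n,\sigma$ so that $\kappa>1-q$. For every $\delta\in(0,1)$ there are $R_0,c_0>0$, depending only on $p,q,v_0,n,\sigma,\delta$, with the following property. If*

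$$R_0\eta\le\|x^0\|\le\sqrt{c_0\eta/L}, \tag{5}$$

*then, with probability at least $1-\delta$, Algorithm 1 applied to (3) satisfies*

$$\lim_{k\to\infty}\|x^k\|=\infty,\qquad\lim_{k\to\infty}\frac{\|x^k\|}{k^{\rho-\delta}}=\infty,\qquad\limsup_{N\to\infty}\frac{\mathrm{Err}_D(y^N)}{N^{\rho'-\delta}}=\infty\quad\text{for all }D>\|x^0\| .$$

The annulus (5) is nonempty whenever $\eta L\le c_0/R_0^2$. Thus, on a fixed game, every sufficiently small learning rate has bad starting points.

**Remark 3.1.** For the exponents of AdaEG-S, both $\rho$ and $\rho'$ tend to $1/2$ as $\kappa\to1$. With shared steps on the same instance, Theorem 3.1 gives $\mathrm{Err}_D(y^N)=\mathcal O(1/N)$ almost surely.

The exponent $1/2$ cannot be exceeded when $p=1/2$. Each block then moves by at most $\eta$ per step, so $V_N=\mathcal O(N^3)$. The Cauchy–Schwarz inequality gives

$$\|x_i^N-x_i^0\|\le\eta\sqrt{N\log(v_i^N/v_0)}=\mathcal O(\sqrt{N\log N}).$$

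The same order bounds $\|\bar x^N\|$, $\|y^N\|$ and $\mathrm{Err}_D(y^N)$.

## 4 NUMERICAL INSTANCES

The following values are exact evaluations of (4), not simulations. Every row satisfies $\kappa>1-q$.

| Step size rule | $(p,q)$ | $(n,\sigma)$ | $\kappa$ | $\rho$ | $\rho'$ |
|---|---|---|---|---|---|
| Square root in both steps | $(1/2,1/2)$ | $(1,2)$ | $13/20$ | $3/34$ | $-11/34$ |
| Coordinatewise AdaEG-S | $(1/2,1/4)$ | $(2,3)$ | $47/62$ | $4/23$ | $-7/46$ |
| Coordinatewise AdaEG-S | $(1/2,1/4)$ | $(3,10)$ | $879/1016$ | $371/1290$ | $97/1290$ |

In the first row, the oracle simply samples one of the two quadratic games $Lx_1x_2\pm L(x_1^2-x_2^2)$. In the third row $\rho'>0$, so the average iterate is unbounded as well.

Theorem 3.1 also supplies a repair under Assumption 3.1. For $m\ge2$ blocks one may use $q=1/(2m+1)$ and $p=2q$. This keeps the ratio of exponents in AdaEG-S and needs no knowledge of $L$ or $\sigma$.

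## 5 CONCLUDING REMARKS

Under the Minty condition, Algorithm 1 can dispense with boundedness assumptions exactly when $mp+q\le1$. Several questions remain open. Our deterministic example uses blocks of dimension at least two, and we do not know whether exact evaluations can lead to divergence for a monotone operator. For monotone operators with noise, we have located the threshold only for two blocks. Theorem 3.1 does not cover additive noise, or strong growth that holds only in second moment.

## A TECHNICAL LEMMAS AND PRELIMINARIES

The substitution $x=\eta\tilde x$ replaces $(\eta,L)$ by $(1,\eta L)$, so all proofs take $\eta=1$. We place a root at the origin and write $E_k=E_k(0)$, $Z_k=E_k/P_k$ and $f_k=\|F(x^k)\|$. The letters $c,C$ denote positive deterministic constants that may change from line to line.

All step sizes are at most $\max(v_0^{-p},v_0^{-q})$. Hence Assumptions 1.1(b) and 3.1 give

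$$\|g^k\|+\|F(\bar x^k)\|+\|\bar g^k\|+f_{k+1}\le Cf_k. \tag{6}$$

**Lemma A.1.** *Let $(a_k)$ be positive and nondecreasing, and let $0<r\le1$. Then*

$$\sum_k\frac{\Delta a_k}{a_{k+1}^{1+r}}\le\sum_k\Big(1-\frac{a_k}{a_{k+1}}\Big)a_k^{-r}\le\frac{a_0^{-r}}r .$$

*If also $a_{k+1}\le Ka_k$ for all $k$, then $\log(a_N/a_0)\le K\sum_{k<N}\Delta a_k/a_{k+1}$.*

*Proof.* The first inequality holds termwise. For the second, use $r(1-t)\le1-t^r$ with $t=a_k/a_{k+1}$ and telescope. Finally, $\log(a_{k+1}/a_k)\le\Delta a_k/a_k\le K\Delta a_k/a_{k+1}$. □

**Lemma A.2.** *Let Assumptions 1.1 and 3.1 hold. Suppose that, almost surely, $\sum_kf_k^2<\infty$ and $(x^k)$ is bounded. Then $x^k$ converges almost surely to a point of $S^*$. If $F$ is monotone, then $\sup_NN\,\mathrm{Err}_D(y^N)<\infty$ almost surely.*

*Proof.* Let $\zeta^k=\bar g^k-F(\bar x^k)$. By (6), the martingales $\sum\zeta^k$ and $\sum\langle\zeta^k,x^k\rangle$ have almost surely summable conditional variances, so both converge. Also by (6), the weights $b_i^k$ are bounded and

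$$\langle\bar g^k,x^k-w\rangle=\langle F(\bar x^k),\bar x^k-w\rangle+\langle\zeta^k,x^k-w\rangle+O(f_k^2).$$

Summing (2) shows that

$$E_N(w)+2\sum_{k<N}\langle F(\bar x^k),\bar x^k-w\rangle \tag{7}$$

converges, uniformly for $w$ in bounded sets.

Let $w$ be a cluster point of $(x^k)$. It is a root because $f_k\to0$. The sum in (7) then has nonnegative terms, so $E_N(w)$ converges, and its limit must be zero.

If $F$ is monotone, the sum in (7) is at least $N\langle F(w),y^N-w\rangle$ for every $w$. This proves the last claim. □

## B PROOFS FOR THE DETERMINISTIC ALGORITHM

### B.1 Proof of Theorem 2.2

Here $u_i^k=v_i^k$ and $\|x^0\|\le R$. The Minty condition gives $\langle\bar g^k,x^k\rangle\ge\sum_i\alpha_i^k\langle\bar g_i^k,g_i^k\rangle$. Dropping the index $k$, we get

$$\mathcal R_k\le\sum_i\Big[\alpha_i\|\bar g_i-g_i\|^2-\alpha_i\|g_i\|^2+(\gamma_i-\alpha_i)\|\bar g_i\|^2\Big].$$

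Now use $\|\bar g_i\|^2\le2\|g_i\|^2+2\|\bar g_i-g_i\|^2$, the bound $\|\bar g-g\|^2\le L^2\sum_i\alpha_i^2\|g_i\|^2$, and the boundedness of the steps:

$$\mathcal R_k\le\sum_i\big[-\alpha_i+C\alpha_i^2+2(\gamma_i-\alpha_i)_+\big]\|g_i\|^2 .$$

Since $p\ge q>0$, there is a constant $K\ge1$ such that the bracket is at most $-\alpha_i/2$ when $v_i^{k+1}>K$. It is always at most $-\alpha_i/2+C$. For each $i$, the values $\|g_i^k\|^2$ with $v_i^{k+1}\le K$ sum to at most $K$.

Lemma 2.1, together with $\alpha_i^k\ge V_{k+1}^{-q}$ and $P_0\le P_{k+1}\le V_{k+1}^{mp}$, therefore yields

$$Z_N+\frac12\sum_{k<N}\frac{\Delta V_k}{V_{k+1}^s}\le B:=C(1+R^2).$$

If $s<1$, then $V_N-V_0\le2BV_N^s$, so $V_N\le\max\{2V_0,(4B)^{1/(1-s)}\}$.

If $s=1$, note that $\Delta V_k\le L^2\|x^k\|^2\le CBP_k\le CBV_k$. Lemma A.1 then gives $\log(V_N/V_0)\le CB^2$.

Both bounds on $\mathcal S(R)$ follow from $\sum_{k<N}f_k^2=V_N-V_0$. Finally, $E_k\le BP_k$ is bounded, so Lemma A.2 applies. □

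### B.2 The hard operator

Assume for now that $(m+1)p<2$. In the rest of this appendix, the constants $c,C$ and those in $O(\cdot)$ depend only on $m,p,q,v_0$. We choose parameters in the order $\epsilon,\Lambda,\nu,R,\mu$. The symbol $o(1)$ refers to $\mu\to0$ with the other parameters fixed, uniformly in $k$ and $x^0$.

Put $\kappa_\pm=mp\pm\sqrt\epsilon$, where $\epsilon$ is small enough that $\kappa_->0$ and $\kappa_++p<2$.

Write $x=(z_0,\dots,z_m)\in\mathbb C^{m+1}=\mathbb R^{2m+2}$. Block 1 is $(z_0,z_1)$, and block $i\ge2$ is $z_i$. The angle $\theta=\arg z_0$ is a clock that decides which block should hold the energy. The target shares are

$$\lambda_0=\epsilon^2,\qquad\lambda_j(\theta)=(1-\epsilon^2)\frac{e^{\Lambda\cos(\theta-2\pi j/m)}}{\sum_{l=1}^me^{\Lambda\cos(\theta-2\pi l/m)}}\quad(1\le j\le m).$$

They are positive and sum to one. By symmetry and dominated convergence, we can fix $\Lambda$ so large that

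$$\frac1{2\pi}\int_0^{2\pi}\lambda_j=\frac{1-\epsilon^2}m\quad(j\ge1),\qquad1-3\epsilon^2\le\frac1{2\pi}\int_0^{2\pi}\sum_{j=1}^m\lambda_j^2\le1. \tag{8}$$

Then fix $\nu\in(0,1]$ with $\nu\,|(\log\lambda_j)'|\le\epsilon^3$ for all $j$ and $\theta$.

Let $\chi$ be a smooth function that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. When all $z_j$ are nonzero, define

$$\psi_j(x)=\log\frac{|z_j|^2}{\lambda_j(\theta)\|x\|^2},\qquad\varphi_j(x)=\big(1-e^{-\psi_j(x)}\big)\prod_{l=0}^m\chi(\psi_l(x)).$$

Otherwise set $\varphi_j=0$. Each $\varphi_j$ is homogeneous of degree zero and smooth away from the origin. Since the shares sum to one,

$$\sum_j\varphi_j(x)|z_j|^2=0. \tag{9}$$

With $\omega_0=\nu$ and $\omega_1=\dots=\omega_m=1$, define

$$F(x)=\frac{\mu}{\max(1,\|x\|)}\Big(\big(\varphi_j(x)-\mathrm i\,\omega_j\big)z_j\Big)_{j=0}^m .$$

This operator is bounded, and its Lipschitz constant is proportional to $\mu$. We have $\|F(x)\|\ge\mu\nu\min(1,\|x\|)$, so the origin is its only root. By (9), $\langle F(x),x\rangle=0$. Hence Assumption 1.1 holds with any prescribed $L$ once $\mu$ is small.

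The starting point is any element of the nonempty open set

$$\{x:\ R<\|x\|<2R,\ \ \max_j|\psi_j(x)|<\epsilon^2\}.$$

### B.3 Growth of the energy

Call an index $k$ *regular* if the following hold.

- **(R1)** $|\psi_j(x^k)|\le\epsilon^2$ for all $j$.
- **(R2)** $v_i^k\le e^\epsilon v_l^k$ and $v_i^k\le3u_i^k$ for all $i,l$.
- **(R3)** $\frac12E_0(V_k/V_0)^{\kappa_-}\le E_k\le2E_0(V_k/V_0)^{\kappa_+}$.

Let $k_*\le\infty$ be the first index with $E_k<V_k^{1-q}/\epsilon$. Let $\theta_k$ be the clock angle, lifted to $\mathbb R$.

**Lemma B.1 (One step).** *Let $\epsilon$ and then $\mu$ be sufficiently small. If $k<k_*$ is regular, then (R1) holds at $k+1$, $\Delta v_i^k\le3\Delta u_i^k$, $f_k\ge\mu/2$, and*

$$\Delta v_i^k=\big(\lambda_i(\theta_k)+O(\epsilon^2)\big)\Delta V_k, \tag{10}$$

$$\Delta\log E_k=\Big(mp\sum_{i=1}^m\lambda_i(\theta_k)^2+O(\epsilon)\Big)\Delta\log V_k, \tag{11}$$

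$$0<\Delta\theta_k=o(1),\qquad\frac{\Delta V_k}{\Delta\theta_k}=\frac{(1+\tau)\mu}\nu\,b_1^k\|x^k\|\big(1+O(\epsilon^2)\big)=o(1)\,V_k. \tag{12}$$

*Proof.* We drop the index $k$. Since $p+q\le1$ and $k<k_*$, we have $\|x\|^2\asymp EV^{-p}\ge c/\epsilon$. So $\|x\|\ge2$ for small $\epsilon$. By (R1),

$$\varphi_j=\psi_j+O(\epsilon^4),\qquad|z_j|^2=\lambda_j\|x\|^2(1+O(\epsilon^2)).$$

*Accumulators.* Extrapolation multiplies each $z_j$ by $1+O(\mu)$. Hence the $j$th complex coordinate of $\bar g$ is

$$\mu\big(\varphi_j-\mathrm i\omega_j+o(1)\big)z_j/\|x\| .$$

Because $\omega_j\ge\nu$, its modulus is $1+o(1)$ times that of the same coordinate of $g$. This gives $\Delta v_i\le3\Delta u_i$. It also gives

$$\|g_i\|^2=\mu^2(\lambda_i+O(\epsilon^2)),\qquad\Delta V=(1+\tau)\mu^2(1+O(\epsilon^2)),$$

which prove (10) and $f_k\ge\mu/2$. In particular, each $b_i$ changes by a factor $1+o(1)$.

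*Shares and clock.* Put $t=\mu/(b_1\|x\|)=o(1)$. The update multiplies $z_j$ by

$$1-t\,r_j\big(\varphi_j-\mathrm i\omega_j+o(1)\big),$$

where $r_0=1$ and $r_j=b_1/b_j=1+O(\epsilon)$ for $j\ge1$. Taking logarithms gives

$$\Delta\log|z_j|^2=-2t\big(\varphi_j+O(\epsilon^3)\big),\qquad\Delta\theta=\nu t(1+o(1)).$$

By (9), $\Delta\log\|x\|^2=O(t\epsilon^3)$. By the choice of $\nu$, $\Delta\log\lambda_j=O(t\epsilon^3)$. Therefore

$$\psi_j(x^{k+1})=(1-2t)\psi_j(x^k)+O(t\epsilon^3),$$

which preserves (R1) for small $\epsilon$.

The formulas for $\Delta V$ and $\Delta\theta$ give the expression for their ratio in (12). Its last estimate holds because, by (R3) and $\kappa_++p<2$,

$$b_1\|x\|/V\le C(EV^{p-2})^{1/2}\le C\sqrt{E_0}.$$

*Energy.* By (R2), all steps are $O(V^{-q})$. Since $\langle\bar g,\bar x\rangle=0$ and $k<k_*$,

$$\mathcal R_k=O(V^{-q}\Delta V)=O(\epsilon E\,\Delta V/V).$$

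Moreover,

$$\Pi_k=(p+o(1))\sum_i\frac{\Delta v_i}{v_i}\,b_i\|x_i\|^2,$$

where $b_i\|x_i\|^2=E(\lambda_i+O(\epsilon))$ and $v_i=(1+O(\epsilon))V/m$. Substituting these and (10) into (2) proves (11). □

**Lemma B.2.** *For sufficiently small $\epsilon$ and then $\mu$, every finite index $k\le k_*$ is regular.*

*Proof.* The index 0 is regular. Suppose that $N\le k_*$ and that all earlier indices are regular. Lemma B.1 gives (R1) and $v_i^N\le3u_i^N$.

Divide $[0,N]$ into *laps*. A lap ends at the first time the clock has advanced by at least $2\pi$ since its start, and the last lap may be incomplete. By (12), $\log V$ changes by $o(1)$ within a lap. By (R2) and (11), so do $\log v_i$ and $\log E$.

We always have $E/\max_ib_i\le\|x\|^2\le E/\min_ib_i$. Hence, within a lap, $\|x\|$ varies by a factor of at most $e^{p\epsilon/2+o(1)}$. By (12) and $p\le1/2$, the ratio $\Delta V_k/\Delta\theta_k$ varies by a factor of at most $e^{\epsilon/4+O(\epsilon^2)}$.

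Now sum (10) and (11) over a complete lap, and compare with the Riemann sums for (8), whose mesh is $o(1)$. There are two conclusions.

- The increments of any two accumulators $v_i,v_l$ have ratio at most $e^{\epsilon/4+O(\epsilon^2)}\le e^{\epsilon/2}$.
- The increment of $\log E$ is $mp+O(\epsilon)$ times that of $\log V$. This factor lies in $[\kappa_-,\kappa_+]$.

The accumulators start out equal. So at the end of the last complete lap, $v_i\le e^{\epsilon/2}v_l$ and

$$E_0(V/V_0)^{\kappa_-}\le E\le E_0(V/V_0)^{\kappa_+}.$$

The incomplete lap changes these quantities by factors $1+o(1)$. Thus (R2) and (R3) hold at $N$. □

### B.4 Proof of Theorem 2.3

*(i)* If $s\le1$, then $(m+1)p<2$, so the construction applies. By Lemma B.1 and Theorem 2.2, $k_*$ is finite. At $k_*$, condition (R3) gives

$$cR^2V_{k_*}^{\kappa_-}\le E_{k_*}<V_{k_*}^{1-q}/\epsilon .$$

Hence

$$\mathcal S(2R)\ge V_{k_*}-V_0\ge(c\epsilon R^2)^{1/(1-s+\sqrt\epsilon)}-V_0 .$$

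The choice of $\epsilon$ does not depend on $R$, and we may take $\sqrt\epsilon\le\delta$.

*(ii)* First let $m$ be the smallest integer with $mp+q>1$. Then $(m+1)p\le1-q+2p<2$. Choose $\epsilon$ with $\kappa_->1-q$, and then $R$ so large that $E_0\ge2V_0^{1-q}/\epsilon$.

Condition (R3) now implies $E_k\ge V_k^{1-q}/\epsilon$, so Lemma B.2 forces $k_*=\infty$. Therefore $f_k\ge\mu/2$ for all $k$, and $V_k\to\infty$. Since $\kappa_->1-q\ge p$,

$$\|x^k\|^2\ge cE_0V_k^{\kappa_--p}\to\infty .$$

For larger $m$, append scalar blocks with $F_i(x)=\mu x_i/\max(1,|x_i|)$. They preserve all the hypotheses and do not affect the original blocks. □

## C PROOFS FOR THE STOCHASTIC ALGORITHM

### C.1 Proof of Theorem 3.1

Constants here may depend on the problem and on $x^0$. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$ and $r=p-q>0$. Define the $\mathcal F_k$-measurable quantities

$$W_k=1+\sum_{j\le k}f_j^2,\qquad\Gamma_k=1+\sum_{j<k}\frac{f_j^2}{W_j^qP_j},\qquad H_k=\max_{j\le k}(Z_j+\Gamma_j),\qquad Q_k=P_kH_k,$$

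with $W_{-1}=1$. By (6), $V_{k+1}\le CW_k$ and $W_k\le CW_{k-1}$. Also,

$$P_k\Gamma_k\ge P_0+(W_{k-1}-1)W_{k-1}^{-q}\ge cW_{k-1}^{1-q}.$$

Hence

$$Q_k\ge E_k\ge cf_k^2,\qquad Q_k\ge cV_{k+1}^{1-q}. \tag{13}$$

We show that every error term becomes summable after division by $Q_k$.

**Step 1: the inner product.** Put $A_{k,i}=\langle\bar g_i^k,x_i^k\rangle/Q_k$ and $A_k=\sum_iA_{k,i}$. From $\|x_i^k\|^2\le E_k/b_i^k$, (6) and (13),

$$A_{k,i}^2\le\frac{\|\bar g_i^k\|^2}{b_i^kQ_k}\le\frac C{b_i^k}\min\Big\{1,\frac{\Delta v_i^k}{V_{k+1}^{1-q}}\Big\}.$$

At steps where $v_i$ more than doubles, use $|A_{k,i}|\le C(b_i^k)^{-1/2}$. Along those steps this bound decreases geometrically. At all other steps $b_i^k\ge b_i^{k+1}/2$, so

$$A_{k,i}^2\le\frac{C\,\Delta v_i^k}{(v_i^{k+1})^{1+r}}\qquad\text{and}\qquad A_{k,i}^2\le CV_{k+1}^{-r}\le CP_k^{-r/(mp)} .$$

By (13), we also have $\gamma_i^k\|\bar g_i^k\|^2/Q_k\le C\Delta v_i^k/(v_i^{k+1})^{1+r}$. Lemma A.1 therefore gives $\sum_kA_k^2\le C$ and $\sum_ke_k\le C$, where

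$$e_k=2|A_k|\Big(1-\frac{P_k}{P_{k+1}}\Big)+\frac1{Q_k}\sum_i\gamma_i^k\|\bar g_i^k\|^2 .$$

In this notation, Lemma 2.1 implies

$$\Delta Z_k\le H_k(-2A_k+e_k). \tag{14}$$

**Step 2: the drift.** Unbiasedness and Assumption 1.1 give

$$Q_k\mathbb E_kA_k\ge\mathbb E_k\langle F(\bar x^k),x^k-\bar x^k\rangle\ge\mathbb E_k\sum_i\Big[\alpha_i^k\langle F_i(x^k),g_i^k\rangle-L(\alpha_i^k)^2\|g_i^k\|^2\Big].$$

In the first term, replace $\alpha_i^k$ by the $\mathcal F_k$-measurable value $(u_i^k)^{-q}$. By (6) and (13), the right side is at least

$$\sum_i(u_i^k)^{-q}\|F_i(x^k)\|^2-Q_k\mathbb E_ke_k',$$

where

$$e_k'=C\sum_i\Big[(u_i^k)^{-q}-(u_i^{k+1})^{-q}+\frac{\Delta u_i^k}{(u_i^{k+1})^{1+q}}\Big].$$

Lemma A.1 gives $\sum_ke_k'\le C$, so $\sum_k\mathbb E_ke_k'$ is almost surely finite. Since $u_i^k\le CW_k$, we obtain

$$H_k\mathbb E_kA_k\ge c\,\Delta\Gamma_k-H_k\mathbb E_ke_k'. \tag{15}$$

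**Step 3: conclusion.** Combining (14) and (15),

$$\Delta Z_k+2c\,\Delta\Gamma_k\le H_ka_k,\qquad a_k=-2(A_k-\mathbb E_kA_k)+e_k+2\mathbb E_ke_k' .$$

The series $\sum a_k$ converges almost surely, since its martingale part is bounded in $L^2$.

Suppose that $H_k\to\infty$. Kronecker's lemma gives $\sum_{k<N}H_ka_k=o(H_N)$, and hence $Z_N+\Gamma_N=o(H_N)$. This is impossible, because $Z_N+\Gamma_N=H_N$ infinitely often. So $H_k$ is almost surely bounded.

Finally, $W_k^qP_k\le CW_k^{mp+q}\le CW_k$. Boundedness of $\Gamma_k$ thus gives $\sum_k(W_k-W_{k-1})/W_k<\infty$, and $W_k$ is bounded by Lemma A.1. Then $P_k$ and $E_k\le P_kH_k$ are bounded too, and Lemma A.2 completes the proof. □

### C.2 One revolution of the bilinear example

Constants now depend only on $p,q,v_0,n,\sigma$, and $C_\epsilon$ may also depend on $\epsilon$. Put $\kappa_\pm=\kappa\pm\sqrt\epsilon$, where $\epsilon$ is small enough that $1-q<\kappa_-<\kappa_+<1$. Let $\xi_k$ and $\bar\xi_k$ be the two signs drawn in iteration $k$.

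We divide time into laps, starting from $k_0=0$. For the lap that starts at $k_\ell$, the symbols $x,u_i,v_i,b_i,V,E$ denote values at its start, and primes denote values at its end. Set

$$h=L/\sqrt{b_1b_2},\qquad T=\lceil2\pi/h\rceil,\qquad k_{\ell+1}=k_\ell+T .$$

Each $k_\ell$ is a stopping time. Call the lap *regular* if the following hold.

- **(S1)** $|\log(v_1/v_2)|\le\epsilon$, and $v_i\le3u_i$ for $i=1,2$.
- **(S2)** $\frac12E_0(V/V_0)^{\kappa_-}\le E\le2E_0(V/V_0)^{\kappa_+}$.

Here $E_0=v_0^p\|x^0\|^2$. By (5), with $R_0$ large and $c_0$ small, every regular lap satisfies

$$h+LV^{-q}+\frac{LE}V+\frac{V^{1-q}}E\le C\Big(L+LE_0+\frac1{E_0}\Big)\le\epsilon^2. \tag{16}$$

Parametrize the ellipse of energy $E$ by

$$X(\phi)=\sqrt E\,\big(b_1^{-1/2}\cos\phi,\ b_2^{-1/2}\sin\phi\big),$$

and choose $\phi_0$ with $x=X(\phi_0)$.

**Lemma C.1.** *In a regular lap, the variable*

$$Y=-\frac2E\sum_{k_\ell\le k<k_{\ell+1}}\bar\xi_k\langle G(x^k),x^k\rangle$$

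*has conditional mean zero and conditional second moment $O(h)$, given $\mathcal F_{k_\ell}$. With conditional probability at least $1-C_\epsilon h$, condition (S1) holds at the end of the lap, $V'-V\asymp LE$, and*

$$x^{k_\ell+j}=X(\phi_0+jh)+O(\epsilon^2\|x\|)\qquad(0\le j\le T), \tag{17}$$

$$\log(E'/E)=(\kappa+O(\epsilon))\log(V'/V)+Y+O(Y^2). \tag{18}$$

We call a regular lap *good* if these four conclusions hold.

*Proof.*

**Step 1: bounds valid for all signs.** During the lap, $\alpha_i^k\le CV^{-q}$ and $L\gamma_i^k\le Ch$. The maps $F\pm G$ are $CL$-Lipschitz and vanish at zero. Hence $\|\bar x^k-x^k\|\le CLV^{-q}\|x^k\|$ and

$$\bar g^k=F(x^k)+\bar\xi_kG(x^k)+O(L^2V^{-q}\|x^k\|). \tag{19}$$

It follows that $\|\Delta x^k\|\le Ch\|x^k\|$, so $\|x^k\|\asymp\|x\|$ throughout the lap. Since $TL^2\|x\|^2\asymp LE\le\epsilon^2V$, we also have $v_i^k=v_i(1+O(\epsilon^2))$.

Call $h\sum_k\xi_kK_k$ or $h\sum_k\bar\xi_kK_k$, summed over the lap, a *noise sum* if the coefficients $K_k$ are $\mathcal F_k$-measurable and $O(1)$. They may be complex. A noise sum has conditional mean zero and second moment $O(Th^2)=O(h)$. By Doob's inequality, all its partial sums have modulus at most $\epsilon^2$, except with conditional probability $O(h/\epsilon^4)$.

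The variable $Y$ is a noise sum. Only a fixed number of others appear below, and we work on the event that all of them obey this bound.

**Step 2: the orbit.** For $k=k_\ell+j$, let $z_j=(\sqrt{b_1}x_1^k+\mathrm i\sqrt{b_2}x_2^k)/\sqrt E$. By (16), (19) and $\gamma_i^k=b_i^{-1}(1+O(\epsilon^2))$,

$$z_{j+1}=e^{\mathrm ih}z_j+h\bar\xi_kK_k+O(h\epsilon^2),$$

where $K_k=O(1)$ is $\mathcal F_k$-measurable. Multiply by $e^{-\mathrm i(j+1)h}$ and sum. The random terms form a noise sum, so $z_j=e^{\mathrm i(\phi_0+jh)}+O(\epsilon^2)$. This is (17).

**Step 3: the accumulators.** Let $\Phi_i=F_i^2+G_i^2$. Then

$$(g_i^k)^2=\Phi_i(x^k)+2\xi_kF_i(x^k)G_i(x^k).$$

The same formula holds for $(\bar g_i^k)^2$, with $\bar\xi_k$ in place of $\xi_k$ and an error $O(\epsilon^2L^2\|x\|^2)$. After division by $LE$, the cross terms form noise sums. By (17) and a Riemann sum approximation,

$$u_i'-u_i=I_i(1+O(\epsilon^2)),\qquad v_i'-v_i=2I_i(1+O(\epsilon^2)),$$

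where

$$I_i=\frac1h\int_0^{2\pi}\Phi_i(X(\phi))\,d\phi\asymp LE .$$

Hence $V'-V\asymp LE$ and $v_i'\le3u_i'$.

Put $\Phi(\phi)=\sin^2\phi+\sigma^2\cos^{2n}\phi$. Suppose that $v_1\ge v_2$; the other case is symmetric. Then $E/b_1\le\|X(\phi)\|^2\le E/b_2$, which gives

$$\Phi_1(X(\phi))\le\frac{L^2E}{b_2}\Phi(\phi),\qquad\Phi_2(X(\phi))\ge\frac{L^2E}{b_1}\Phi(\phi-\pi/2).$$

Thus $I_1/I_2\le(v_1/v_2)^p$. If $\log(v_1/v_2)\ge\epsilon/2$, then

$$\frac{v_1'-v_1}{v_2'-v_2}\le\Big(\frac{v_1}{v_2}\Big)^pe^{O(\epsilon^2)}\le\frac{v_1}{v_2},$$

so the ratio $v_1/v_2$ does not increase over the lap. In every case its logarithm changes by only $O(\epsilon^2)$. Therefore (S1) is preserved.

**Step 4: the energy.** We have $\Delta b_i^k=p\,(b_i/v_i)\Delta v_i^k\,(1+O(\epsilon^2))$. Repeat the summation in Step 3 with the additional $\mathcal F_k$-measurable weight $b_i(x_i^k)^2/E$. For $i=1$, this weight is $\cos^2(\phi_0+jh)+O(\epsilon^2)$. By (S1),

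$$\Phi_1(X(\phi))=\frac{L^2E}{b_1}\big(\Phi(\phi)+O(\epsilon)\big),\qquad I_1=I_2(1+O(\epsilon)).$$

So block 1 contributes to $\sum_k\Pi_k$ the amount

$$pE\,\frac{v_1'-v_1}{v_1}\left(\frac{\int_0^{2\pi}\Phi(\phi)\cos^2\phi\,d\phi}{\int_0^{2\pi}\Phi(\phi)\,d\phi}+O(\epsilon)\right)=\Big(\frac\kappa2+O(\epsilon)\Big)E\,\frac{V'-V}V .$$

Block 2 contributes the same amount.

Next, $\langle F(x^k),x^k\rangle=0$ and $\gamma_i^k=O(V^{-q})$. Thus (19) and (16) give

$$\sum_k\mathcal R_k=EY+O(V^{-q}LE)=EY+O\Big(\epsilon^2E\,\frac{V'-V}V\Big).$$

By (2),

$$E'/E=1+(\kappa+O(\epsilon))(V'-V)/V+Y .$$

Both $(V'-V)/V$ and $Y$ are $O(\epsilon^2)$, so taking logarithms proves (18). □

### C.3 Proof of Theorem 3.2

**All laps are good with high probability.** Call a lap *active* if it is regular and all earlier laps are good. This is determined at the start of the lap. A good lap has $V'\le2V$ by (16). Using $V'-V\asymp LE$ and (S2), it satisfies

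$$h\asymp\frac{V'-V}{EV^p}\le\frac C{E_0}\cdot\frac{V'-V}{(V')^{p+\kappa_-}} .$$

Here $p+\kappa_->1$, because $\kappa_->1-q\ge1-p$. At most one active lap is not good, and it has $h\le CL\le C/E_0$. Lemma A.1 therefore gives, on every sample path,

$$\sum_{\text{active laps}}h\le C_\epsilon/E_0 .$$

Apply Lemma C.1 together with a union bound, Doob's inequality and Markov's inequality. With probability at least $1-C_\epsilon/E_0$, all of the following hold.

- Every active lap is good.
- All partial sums of $Y$ over active laps have modulus at most $\epsilon$.
- The sum of $Y^2$ over active laps is at most $\epsilon$.

Choose $R_0$ so large that this probability is at least $1-\delta$, and work on this event.

The first lap is active. Suppose that the first $\ell$ laps are active. They are then good, so (S1) holds at the start of the next lap. Summing (18) gives (S2) there, since $\kappa+O(\epsilon)\in[\kappa_-,\kappa_+]$ and the terms involving $Y$ total at most $\log2$ in modulus. By induction, every lap is good. Each lap adds at least $cLE_0$ to $V$, so $V\to\infty$.

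**Growth of the iterates.** From here on, constants may also depend on $\epsilon$, $L$ and $x^0$. The length of a lap satisfies

$$T\asymp(V'-V)V^p/E\le C(V'-V)V^{p-\kappa_-}.$$

Since $V'\le2V$ and $p-\kappa_->-1$, summing over laps gives $k_{\ell+1}\le CV_{k_\ell}^{1+p-\kappa_-}$. Hence every index $k$ in a lap satisfies

$$V\ge ck^{1/(1+p-\kappa_-)},\qquad\|x^k\|\ge cV^{(\kappa_--p)/2}. \tag{20}$$

Because $\kappa_->p$, this proves $\|x^k\|\to\infty$. The resulting exponent tends to $\rho$ as $\epsilon\to0$, which gives the second claim for small $\epsilon$.

**Growth of the average.** Consider the first $\lfloor1/h\rfloor$ steps of a lap. By (17), (S1) and $\|\bar x^k-x^k\|=O(\epsilon^2\|x\|)$, they satisfy

$$\langle\bar x^k,x\rangle\ge(\cos1-O(\epsilon))\|x\|^2\ge\|x\|^2/2 .$$

Over these steps, the vector $Ny^N=\sum_{k<N}\bar x^k$ therefore moves by at least $c\|x\|/h\ge cV^{(\kappa_-+p)/2}$. At one of the two endpoints $N$, its norm is at least half of this. By (20), for infinitely many $N$,

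$$\|y^N\|\ge cN^{\frac{\kappa_-+p}{2(1+p-\kappa_-)}-1}.$$

This exponent tends to $\rho'$ as $\epsilon\to0$, so it exceeds $\rho'-\delta$ for small $\epsilon$.

Finally, $\langle F(w),w\rangle=0$, and the ball in the definition of $\mathrm{Err}_D$ contains every $w$ with $\|w\|\le D-\|x^0\|$. Thus

$$\mathrm{Err}_D(y^N)\ge L(D-\|x^0\|)\,\|y^N\|,$$

which proves the third claim. □
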